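# An entanglement transition for the eigenvectors of sample covariance matrices from large fold tensor vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the unweighted sample covariance matrix of $m$ independent $k$-fold tensor products of $n$-dimensional random vectors, acting in dimension $N=n^k$. We ask which of its eigenvectors are themselves tensor products. We assume that $n\to\infty$, $m/N\to c\in(0,\infty)$ and $k\gg\sqrt n\log n$. The base entries are i.i.d. with a symmetric density satisfying regularity and tail conditions, which Gaussian entries meet.

Let $v_j$ be the eigenvector of the $j$th largest eigenvalue, with $j=N^{\gamma+o(1)}$. We prove that a transition occurs at $\gamma=1/2$. For $\gamma<1/2$, the vector $v_j$ aligns with the $j$th longest sample, and all its entanglement entropies tend to zero in probability. For $1/2\le\gamma<1$, its largest squared overlap with a product vector is $N^{1-2\gamma+o(1)}$. Its entropy across every cut separating $\theta k$ factors from the others is then $(\min\{2\gamma-1,\theta,1-\theta\}+o(1))\log N$.

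When $k/n\to\infty$, these formulas extend to $\gamma=1$ with $j=o(N)$. In that regime, every fixed moment of the matrix is carried by eigenvectors whose entanglement is maximal to leading order.

## 1 Introduction

Let $\xi$ be a centered real or complex random variable with $\mathbb E|\xi|^2=1$. For $1\le\alpha\le m$ and $1\le l\le k$, let $\mathbf y_\alpha^{(l)}\in\mathbb C^n$ be independent vectors whose entries are independent copies of $\xi$. Put $N=n^k$ and $Y_\alpha=\mathbf y_\alpha^{(1)}\otimes\cdots\otimes\mathbf y_\alpha^{(k)}$. Our matrix is
$$
\widetilde M=\frac1N\sum_{\alpha=1}^mY_\alpha Y_\alpha^*=\sum_{\alpha=1}^mw_\alpha u_\alpha u_\alpha^*,\qquad w_\alpha=\frac{\|Y_\alpha\|^2}{N},\quad u_\alpha=\frac{Y_\alpha}{\|Y_\alpha\|}.
$$
We call $w_\alpha$ the size and $u_\alpha$ the direction of the column $Y_\alpha$. The sizes in decreasing order are $w_{(1)}\ge w_{(2)}\ge\cdots$, with directions $u_{(1)},u_{(2)},\dots$. The eigenvalues of $\widetilde M$ are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $v_1,v_2,\dots$.

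Ambainis, Harrow and Hastings [1] studied this model as a mixture of random product states, and obtained the Marčenko–Pastur law for fixed $k$. Lytova [10] allowed $k=o(n)$. Collins, Yao and Yuan [4] found different limiting moments when $k$ is proportional to $n$, and Yuan [17] treated entries of modulus one with no restriction on the growth of $k$. These works concern eigenvalues.

Our starting point is the moment formula of Yuan [18]. When $k/n\to\infty$ and $|\xi|$ is not constant, it gives
$$
\operatorname{Tr}\widetilde M^p=(1+o(1))\,m\,\mathbb Ew_1^p\qquad\text{for each fixed integer }p\ge2;
$$
see [18, Section 6.4]. Thus $\widetilde M$ has, to leading order, the moments it would have if its columns were orthogonal. In that case its eigenvectors would be the columns, which are tensor products. This raises the question of this paper: *are the leading eigenvectors of $\widetilde M$ product vectors, and if so, how many of them?*

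We show that this holds for the first $N^{1/2+o(1)}$ of them, and we compute how entanglement grows beyond that point. We work under two assumptions.

**Assumption 1.** The law of $\xi$ does not depend on $n$. It has a density $e^{-V}$ on $\mathbb R^d$, where $d=1$ for real $\xi$ and $d=2$ for complex $\xi$. The function $V$ is even, continuous, and $C^1$ away from the origin. With $\ell(x)=x\cdot\nabla V(x)-d$, there is $a>0$ such that
$$
\mathbb Ee^{a|\ell(\xi)|}+\mathbb Ee^{|\xi|^a}<\infty .
$$

Examples are real and complex Gaussians, and all unit-variance densities proportional to $e^{-b|x|^\beta}$ with $b,\beta>0$. So is a normalized sum of a bounded symmetric variable and an independent Gaussian.

**Assumption 2.** As $n\to\infty$, we have $m/n^k\to c\in(0,\infty)$ and $k/(\sqrt n\log n)\to\infty$.

No upper bound on $k$ is imposed. A deterministic sequence of indices $j=j(n)$ is *admissible with exponent $\gamma\in[0,1]$* if $\log j/\log N\to\gamma$. When $\gamma=1$, we also require $k/n\to\infty$ and $j/N\to0$.

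We use two standard measures of the entanglement of a unit vector $v\in(\mathbb C^n)^{\otimes k}$. The first is its largest overlap with a product vector,
$$
\mathcal O(v)=\max_{\|x_1\|=\cdots=\|x_k\|=1}|\langle x_1\otimes\cdots\otimes x_k,v\rangle|^2\in[1/N,1].
$$
For $A\subset[k]$, let $T_A(v)$ be $v$ reshaped as an $n^{|A|}\times n^{k-|A|}$ matrix, with the factors in $A$ indexing the rows. The second measure is the entanglement entropy
$$
S_A(v)=-\operatorname{Tr}\rho_A\log\rho_A,\qquad\rho_A=T_A(v)T_A(v)^*.
$$
It vanishes for product vectors and never exceeds $\min\{|A|,k-|A|\}\log n$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $j$ be admissible with exponent $\gamma<1/2$. Then, in probability,*
$$
|\langle v_j,u_{(j)}\rangle|\to1,\qquad\max_{A\subset[k]}S_A(v_j)\to0 .
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $j_1\le j_2$ be admissible with the same exponent $\gamma\ge1/2$. Then, in probability and simultaneously for all $j_1\le j\le j_2$,*
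$$
\frac{\log\mathcal O(v_j)}{\log N}\to1-2\gamma,\qquad
\max_{A\subset[k]}\left|\frac{S_A(v_j)}{\log N}-\min\Big\{2\gamma-1,\frac{|A|}k,1-\frac{|A|}k\Big\}\right|\to0 .
$$
*If $\gamma<1$ and $\varepsilon>0$, then with probability tending to one each of these $v_j$ lies within distance $\varepsilon$ of the span of at most $N^{2\gamma-1+\varepsilon}$ columns.*

There are therefore two thresholds. Entanglement appears at $j=N^{1/2}$, and from $j=N^{3/4}$ on it is maximal to leading order across every cut. Corollary 6.1 shows that, for $k/n\to\infty$, the moments are carried by eigenvectors with exponent $\gamma=1$. The orthogonal picture thus predicts the moments correctly, but it is wrong about the eigenvectors that produce them.

**Remark 1.1.** We do not treat indices $j\asymp N$, and at $\gamma=1/2$ we determine only exponents. Discrete entries are not covered: the proofs use that the law of the sizes is smooth.

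The exponents have a simple heuristic explanation. Near the $j$th size, the relative spacing of the sizes is about $1/j$, while two directions have inner product about $N^{-1/2}$. Columns should therefore start to mix at $j\approx\sqrt N$. Beyond that point, a level should acquire relative width $j/N$ and mix with $j^2/N$ others.

This count is familiar from the Rosenzweig–Porter model, a diagonal matrix plus a small Wigner matrix. Its intermediate phase was predicted in [8] and established by von Soosten and Warzel [15]; see also [2, 3]. A Wishart variant is analyzed by physics methods in [16], and localization at the extreme edge of deformed Wigner matrices is proved in [9]. De Tomasi and Khaymovich [5] obtained an entropy profile of the same shape as ours for vectors with randomly placed Gaussian entries.

Those results do not apply here, since the couplings in $\widetilde M$ are strongly dependent. Moreover, bounds on the coordinates of a vector do not control its entanglement: a product vector can be completely flat. The recent local laws for dependent columns [6, 11] assume that quadratic forms concentrate at the Hilbert–Schmidt scale. Tensor columns violate this even after normalization, as a matrix acting on a single factor shows.

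Our proof follows the resolvent along a characteristic curve, an idea we take from [15], but it adds the columns one at a time. Two further ingredients are needed. An integration by parts in the size of a column makes the drift negligible without any concentration inequality for quadratic forms. A closed system of matrix-valued martingales then controls the partial traces of the resolvent in operator norm.

Section 2 collects estimates on the columns, and Section 3 proves Theorem 1. Section 4 establishes the resolvent estimate, from which Theorem 2 is derived in Section 5. Applications are given in Section 6. Assumptions 1 and 2 are in force throughout.

## 2 Column estimates

An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, its probability is at least $1-N^{-D}$ for large $n$. Constants $C$ may change from line to line. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_q$ is the $L^q$ norm.

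Let $(w,u)$ be a generic column, built from the entries $\xi_{l,i}$, and let $\nu$ be the law of $u$. Set
$$
\Sigma=\frac1{2k}\sum_{l=1}^k\sum_{i=1}^n\ell(\xi_{l,i}),\qquad\pi(E)=\mathbb P(w>E),\qquad\kappa=\frac k{\sqrt n}.
$$
By Assumption 2, the quantities $n$, $k$ and $C^k$ are all $N^{o(1)}$, and $\log n+\log\log N=o(\kappa)$.

### 2.1 Moments and symmetry

**Lemma 2.1.**

1. *For fixed $q\ge2$, we have $\|w\|_q+\|1/w\|_q\le N^{o(1)}$, and $\|x^*u\|_q\le N^{-1/2+o(1)}\|x\|$ for all $x\in\mathbb C^N$.*
2. *For integrable $\phi(w,\Sigma)$, we have $\mathbb E[\phi(w,\Sigma)uu^*]=N^{-1}\mathbb E[\phi(w,\Sigma)]\,I$.*
3. *W.o.p., $\|\sum_\alpha u_\alpha u_\alpha^*\|\le\log^2N$.*

*Proof.* (1) For one base vector $\mathbf y$, Jensen's inequality gives $\mathbb E(\|\mathbf y\|^2/n)^q\le\mathbb E|\xi|^{2q}$. For $n\ge4q$, the arithmetic-geometric mean inequality gives
$$
\mathbb E(\|\mathbf y\|^2/n)^{-q}\le(\mathbb E|\xi|^{-2q/n})^n\le(\mathbb E|\xi|^{-1/2})^{4q}<\infty .\tag{2.1}
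$$
Hence $\mathbb Ew^{\pm q}\le C_q^k$.

If the variables $Z_i$ are independent of the i.i.d. copies $\xi_i$, the Marcinkiewicz–Zygmund and Minkowski inequalities give $\|\sum_i\xi_iZ_i\|_q^2\le C_q\sum_i\|Z_i\|_q^2$. Induction on $k$ yields $\|x^*Y_1\|_q\le C_q^k\|x\|$. Now apply Hölder's inequality to $u_1=Y_1/\sqrt{Nw_1}$.

(2) Signed permutations of the coordinates within each factor preserve the law of the entries, and they fix $w$ and $\Sigma$. Only scalar matrices commute with all these transformations. The trace identifies the scalar.

(3) The matrix Chernoff inequality [14] bounds the probability that the norm exceeds $t$ by $N(em/(Nt))^t$. ∎

Markov's inequality turns (1) into bounds that hold w.o.p., at the cost of a factor $N^\varepsilon$.

### 2.2 The distribution of the sizes

Multiplying every entry by $e^{h/(2k)}$ replaces $(w,u)$ by $(e^hw,u)$. The logarithmic derivative in $h$ of the joint density of the dilated entries is $\Sigma$, evaluated at the undilated entries. By Fubini's theorem, every bounded measurable $\phi$ satisfies
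$$
\mathbb E\phi(e^hw,u)-\mathbb E\phi(w,u)=\int_0^h\mathbb E[\Sigma\,\phi(e^sw,u)]\,ds .\tag{2.2}
$$
Taking $\phi=1$ gives $\mathbb E\ell(\xi)=0$. Therefore $\|\Sigma\|_4\le C\sqrt{n/k}$.

**Lemma 2.2.** *The following bounds hold uniformly.*

1. *For Borel sets $\mathcal B$ and $|h|\le C\kappa$, we have $\mathbb P(e^hw\in\mathcal B)\le N^{o(1)}(\mathbb P(w\in\mathcal B)+N^{-5})$.*
2. *The variable $\log w$ has a continuous density. Its value at $\log E$ is at most $\|\Sigma\|_2$, and at most $N^{o(1)}(\pi(E)+N^{-5})$.*
3. *If $N^{-2}\le\pi(E)\le1/2$ and $N^{-2}\le\delta\le1$, then $E=N^{o(1)}$ and*
$$
\mathbb P(|\log(w/E)|\le\delta)\ge N^{-o(1)}\delta\,\pi(E).
$$

*Proof.* Let $t=\sqrt n(\log n)^{3/4}$. Bernstein's inequality gives $\mathbb P(|\Sigma|>t)\le2\exp(-k(\log n)^{3/2}/C)$. Hence $\mathbb E[|\Sigma|\mathbf 1_{|\Sigma|>t}]\le N^{-5}$.

By (2.2), the function $f(h)=\mathbb P(e^hw\in\mathcal B)$ satisfies $|f'|\le t(f+N^{-5})$ and $|f'|\le\|\Sigma\|_2$. Since $t\kappa=o(\log N)$, Grönwall's inequality proves (1). The choice $\mathcal B=(E,\infty)$ proves (2).

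In (3), the bound $E=N^{o(1)}$ follows from Lemma 2.1(1). Write $\log w=X_1+\cdots+X_k$, where the $X_l$ are independent copies of $\log(\|\mathbf y\|^2/n)$. From $|\log x|\le|x-1|/\sqrt x$ and (2.1), we get $\mathbb E|X_l|\le C_0/\sqrt n$. So any fixed subsum of the $X_l$ has modulus at most $3C_0\kappa$ with probability at least $2/3$. We claim that
$$
\mathbb P\big(|\log(w/E)|\le(6C_0+1)\kappa\big)\ge\pi(E)/3 .\tag{2.3}
$$
If $E<1$, then $\pi(E)\le1/2$ forces $\log E\ge-3C_0\kappa$, and (2.3) follows.

If $E\ge1$, stop at the first $l$ for which $X_1+\cdots+X_l>\log E$. Assumption 1 gives $\mathbb P(\max_lX_l>\kappa)\le Ckn\exp(-e^{a\kappa/2})\le N^{-5}$. Thus, with probability at least $\pi(E)/2$, the walk stops and overshoots by at most $\kappa$. The remaining summands are independent of the past, and (2.3) follows again.

Cover the range in (2.3) by at most $C\kappa/\delta$ intervals of length $2\delta$. One of them has probability at least $\delta\pi(E)/(C\kappa)$. Move it to $\log E$ using (1). ∎

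### 2.3 Location of the eigenvalues

The following nonincreasing function measures how far $E$ lies in the upper tail of the sizes:
$$
\vartheta(E)=\big\|(1+|\Sigma|)\min\{1,w/E\}\big\|_2 .
$$

**Lemma 2.3.** *Let $j_1\le j_2$ be admissible with exponent $\gamma$. There are deterministic $E_-<E_+$ with the following properties.*

1. *We have $\vartheta(E_-)\to0$. Uniformly on $[E_-\log^{-4}N,\,2E_+]$, we have $E=N^{o(1)}$ and $\pi(E)=N^{\gamma-1+o(1)}$.*
2. *With probability tending to one, $\lambda_j$ and $w_{(j)}$ lie in $[E_-,E_+]$ for all $j_1\le j\le j_2$.*

*Proof.* Choose $a_n\to\infty$ with $a_n=N^{o(1)}$ and $a_nj_2/N\to0$. Define $E_\pm$ by
$$
m\,\pi(2E_-)=a_nj_2,\qquad m\,\pi(E_+/\log^2N)=j_1/a_n .
$$
The uniform estimates in (1) follow from Lemma 2.2, because $\log\log N=o(\kappa)$.

If $\gamma<1$, then $\pi(E_-e^{-\kappa})\le N^{\gamma-1+o(1)}$, and so
$$
\vartheta(E_-)\le C\sqrt n\,\big(e^{-\kappa}+\pi(E_-e^{-\kappa})^{1/4}\big)\to0 .
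$$
If $\gamma=1$, then $\|\Sigma\|_2\to0$. For fixed $0<\delta<1$, Lemma 2.2(2) gives $\pi(\delta E_-)\le\pi(2E_-)+\|\Sigma\|_2\log(2/\delta)\to0$. Again $\vartheta(E_-)\to0$.

By the Markov and Chebyshev inequalities, $w_{(j_1)}\le E_+/\log^2N$ and $w_{(2j_2)}\ge2E_-$ with probability tending to one. Removing the $j_1-1$ largest columns and using Lemma 2.1(3) gives $\lambda_{j_1}\le w_{(j_1)}\log^2N\le E_+$.

For the lower bound, let $U$ have columns $u_{(1)},\dots,u_{(2j_2)}$. Conditioning on the sizes and using Lemma 2.1(2), we get $\mathbb E\|U^*U-I\|_{\rm HS}^2\le4j_2^2/N$. With probability at least $1-16j_2/N$, the matrix $U^*U$ therefore has at least $j_2$ eigenvalues that are at least $1/2$. Since $\widetilde M\ge w_{(2j_2)}UU^*$, this gives $\lambda_{j_2}\ge E_-$. ∎

### 2.4 An entropy bound

**Lemma 2.4.** *Suppose that a unit vector $v$ is within distance $\delta\le1/2$ of the span of $R$ product vectors. Then, for all $A$,*
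$$
S_A(v)\le\log R+\delta^2\log N+\mathsf h(\delta^2),
$$
*where $\mathsf h$ is the binary entropy.*

*Proof.* The matrix $T_A(v)$ is within Hilbert–Schmidt distance $\delta$ of a matrix of rank at most $R$. Hence the eigenvalues of $\rho_A$ after the first $R$ sum to at most $\delta^2$. Split the entropy according to these two groups of eigenvalues. ∎

## 3 Localization calculation

In this section we prove Theorem 1. Take $E_\pm$ from Lemma 2.3 with $j_1=j_2=j$. Fix $\varepsilon>0$ with $\gamma+3\varepsilon<1/2$, and put
$$
\mu=N^{-1/2+\varepsilon},\qquad b=E_-\log^{-4}N,\qquad J=[E_-/2,2E_+].
$$
Call a column *heavy* if $w_\alpha>b$. Let $B$ be the sum of $w_\alpha u_\alpha u_\alpha^*$ over the other columns. By Lemma 2.1(3), $\|B\|\le b\log^2N$ w.o.p. For $\lambda\in J$, define
$$
\mathcal R(\lambda)=(\lambda-B)^{-1}\mathbf 1\{\|B\|\le b\log^2N\}.
$$
Superscripts, as in $\mathcal R^{(\alpha)}$ and $\mathcal R^{(\alpha\beta)}$, indicate omitted columns.

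The symmetry used in Lemma 2.1(2) gives $\mathbb E\mathcal R^{(1)}(\lambda)=f(\lambda)I$. The function $f$ is continuous and strictly decreasing, and $\lambda f(\lambda)=1+O(\log^{-2}N)$.

**Lemma 3.1.** *W.o.p., for all heavy $\alpha,\beta$ and all $\lambda\in J$,*
$$
|u_\alpha^*\mathcal R(\lambda)u_\beta-f(\lambda)\delta_{\alpha\beta}|\le\mu .
$$

*Proof.* When $\alpha$ is heavy, $\mathcal R=\mathcal R^{(\alpha)}$. This matrix is independent of $u_\alpha$ and has norm at most $N^{o(1)}$. The case $\alpha\ne\beta$ thus follows from Lemma 2.1(1).

For the diagonal, fix a unit vector $x$. On the overwhelming event $\|B^{(\alpha)}\|\le b\log^2N$, the Sherman–Morrison formula gives
$$
|x^*(\mathcal R^{(\alpha)}-\mathcal R^{(\alpha\beta)})x|\le2b\,|x^*\mathcal R^{(\alpha\beta)}u_\beta|^2 .
$$
The left side therefore has $L^q$ norm at most $N^{-1+o(1)}$ for each fixed $q$. Revealing the columns one by one and applying Burkholder's inequality, we obtain
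$$
\|x^*\mathcal R^{(\alpha)}x-f(\lambda)\|_q\le N^{-1/2+o(1)}.
$$
Take $x=u_\alpha$ by independence. All these functions of $\lambda$ have Lipschitz constant at most $N^{o(1)}$, so a union bound over a grid in $J$ completes the proof. ∎

From now on in this section, label the heavy columns in decreasing order of size, and put $d_\alpha=1/w_{(\alpha)}$. By Lemma 2.3, column $j$ is heavy with probability tending to one.

**Lemma 3.2.** *With probability tending to one,*
$$
\sum_{\alpha\ne j,\ \alpha\text{ heavy}}|d_\alpha-d_j|^{-1}\le N^{\gamma+\varepsilon}.
$$

*Proof.* The numbers $t_\alpha=\pi(w_{(\alpha)})$ are uniform order statistics. The spacing $|t_{j\pm i}-t_j|$ has law $\mathrm{Beta}(i,m+1-i)$, whose inverse has mean $m/(i-1)$ for $i\ge2$. For $i=1$, the inverse is $O_{\mathbb P}(m)$. Hence $\sum_{\alpha\ne j}|t_\alpha-t_j|^{-1}=O_{\mathbb P}(m\log m)$.

For heavy $\alpha$, Lemmas 2.2(2) and 2.3 give
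$$
|t_\alpha-t_j|\le N^{\gamma-1+o(1)}|\log(d_\alpha/d_j)|\le N^{\gamma-1+o(1)}w_{(1)}|d_\alpha-d_j| .
$$
Finally, $w_{(1)}\le N^{\varepsilon/2}$ w.o.p. ∎

*Proof of Theorem 1.* We work on the events above. Let $U$ be the matrix of heavy directions and $W$ the diagonal matrix of their sizes, so that $\widetilde M=B+UWU^*$. By Lemma 3.1,
$$
W^{-1}-U^*\mathcal R(\lambda)U=\mathcal D-\mathcal E,\qquad\mathcal D=\operatorname{diag}(d_\alpha-f(\lambda)),\quad|\mathcal E_{\alpha\beta}|\le\mu .
$$
The matrices $\lambda-\widetilde M$ and $\mathcal D-\mathcal E$ are the two Schur complements of
$$
\begin{pmatrix}\lambda-B&U\\U^*&W^{-1}\end{pmatrix},
$$
whose diagonal blocks are positive definite. They therefore have the same number of negative eigenvalues.

Define $\lambda_\pm\in J$ by $f(\lambda_\pm)=d_j\mp2\mu$. For $\lambda\in[\lambda_-,\lambda_+]$, Lemma 3.2 gives
$$
\mu\sum_{\alpha\ne j}|\mathcal D_{\alpha\alpha}|^{-1}\le2N^{-\varepsilon}.\tag{3.1}
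$$
At the two endpoints, it follows that
$$
\big\||\mathcal D|^{-1/2}\mathcal E|\mathcal D|^{-1/2}\big\|\le\mu\sum_\alpha|\mathcal D_{\alpha\alpha}|^{-1}\le\tfrac12+2N^{-\varepsilon}<1 .
$$
So $\mathcal D-\mathcal E$ has the same inertia as $\mathcal D$ there. This means that $\widetilde M$ has $j-1$ eigenvalues above $\lambda_+$ and $j$ above $\lambda_-$. In particular, $\lambda_j\in(\lambda_-,\lambda_+]$.

Set $\lambda=\lambda_j$ and $\mathbf a=WU^*v_j$. The eigenvalue equation gives $v_j=\mathcal R(\lambda)U\mathbf a$ and $\mathcal D\mathbf a=\mathcal E\mathbf a$. By (3.1),
$$
\sum_{\alpha\ne j}|\mathbf a_\alpha|\le2N^{-\varepsilon}\sum_\alpha|\mathbf a_\alpha| .
$$
Thus $U\mathbf a=\mathbf a_j(u_{(j)}+O(N^{-\varepsilon}))$. Since $\|\lambda\mathcal R(\lambda)-I\|=O(\log^{-2}N)$, the vector $v_j$ is within $O(\log^{-2}N)$ of a multiple of $u_{(j)}$. Lemma 2.4 with $R=1$ gives the entropy statement. ∎

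## 4 Resolvent calculation

In this section, $E$ and $\eta$ are deterministic, with $\vartheta(E)\to0$ and $N^{-1}\le\eta\to0$. Put
$$
r=w/E,\quad r_\alpha=w_\alpha/E,\quad H=\widetilde M/E,\quad z=1+\mathrm i\eta,\quad G=(H-z)^{-1},\quad c_n=m/N.
$$

### 4.1 The self-consistent equation

Write $\varphi(\zeta)=r/(1+r\zeta)$. By [12], there is a unique $g$ with $\Gamma:=\operatorname{Im}g>0$ that solves the Marčenko–Pastur equation
$$
z=-1/g+c_nF,\qquad F=\mathbb E\varphi(g).\tag{4.1}
$$
Its imaginary part reads
$$
\eta=\Gamma\big(|g|^{-2}-c_n\mathbb E|\varphi(g)|^2\big).\tag{4.2}
$$

**Lemma 4.1.** *We have $g=-1+o(1)$, $\Gamma\ge\eta/2$, $\mathbb E|\varphi(g)|^2\le C$, and $\mathbb E[(1+|\Sigma|)|\varphi(g)|]=o(1)$.*

*Proof.* Let $\psi=g\varphi(g)$. By (4.2), $c_n\mathbb E|\psi|^2<1$. Then $zg=-1+c_n\mathbb E\psi$ shows that $|g|\le C$.

Since $\psi=rg(1-\psi)$, we have $|\psi|\le C\min\{1,r\}(1+|\psi|)$. The Cauchy–Schwarz inequality gives $\mathbb E[(1+|\Sigma|)|\psi|]\le C\vartheta(E)\to0$. Hence $zg=-1+o(1)$, and the remaining claims follow. ∎

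Because $\varphi(\zeta)=1/(r^{-1}+\zeta)$, we also have
$$
|\varphi(\zeta)|\le2|\varphi(g)|\le2/\Gamma\qquad\text{whenever }|\zeta-g|\le\Gamma/2 .\tag{4.3}
$$

Let $P,Q$ be linear maps from $\mathbb C^N$ to matrices with the same number of columns. Define the linear map $\Phi_{P,Q}$ by $\Phi_{P,Q}(xy^*)=P(x)Q(y)^*$, and write $\Phi_P=\Phi_{P,P}$. The map $\Phi_P$ is positive; for example, $\Phi_{T_A}$ is the partial trace over the factors outside $A$. The Cauchy–Schwarz inequality gives
$$
\|\Phi_{P,Q}(X_1X_2^*)\|^2\le\|\Phi_P(X_1X_1^*)\|\,\|\Phi_Q(X_2X_2^*)\| .\tag{4.4}
$$

The next lemma supplies the cancellation in the drift. A direct bound through $\mathbb E|\varphi(g)|^2$ would give a constant in place of $o(1)$, which would not suffice.

**Lemma 4.2.** *Let $\chi(u)$ be an indicator function, and suppose that $|\zeta(u)-g|\le\Lambda\le\Gamma/2$ whenever $\chi(u)=1$. Then, uniformly in $\chi,\zeta,P,Q$,*
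$$
\big\|\mathbb E\big[\chi(u)\big(\varphi(\zeta(u))-\varphi(g)\big)P(u)Q(u)^*\big]\big\|\le o(1)\,\frac\Lambda N\,\|\Phi_P(I)\|^{1/2}\|\Phi_Q(I)\|^{1/2}.
$$

*Proof.* Let $\zeta_s=g+s(\zeta(u)-g)$. We use the identities
$$
\varphi(\zeta(u))-\varphi(g)=-(\zeta(u)-g)\int_0^1\varphi(\zeta_s)^2\,ds,\qquad\zeta\varphi(\zeta)^2=\varphi(\zeta)-w\,\partial_w\varphi(\zeta).
$$
Differentiating (2.2) at $h=0$ gives $\mathbb E[w\partial_w\phi]=\mathbb E[\Sigma\phi]$ whenever $\phi$ and $w\partial_w\phi$ are bounded. The expectation in the lemma therefore equals
$$
-\int_0^1\mathbb E\Big[\chi(u)\,\frac{\zeta(u)-g}{\zeta_s}\,(1-\Sigma)\,\varphi(\zeta_s)\,P(u)Q(u)^*\Big]ds .
$$
By (4.3), the scalar factor has modulus at most $C\Lambda(1+|\Sigma|)|\varphi(g)|$, which is a function of $(w,\Sigma)$. Apply the Cauchy–Schwarz inequality with this weight, then Lemma 2.1(2) and Lemma 4.1. ∎

### 4.2 Partial traces of the resolvent

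Let $\mathcal T$ be a deterministic family of linear maps from $\mathbb C^N$ to matrices with at most $N$ rows and columns. We assume that:

- $\|T(x)\|\le\|x\|$ for all $T\in\mathcal T$ and all $x$;
- $\mathcal T$ contains the transposed map $T^\top:x\mapsto T(x)^\top$ along with $T$;
- $\log|\mathcal T|\le N^{o(1)}$.

Put $\sigma_T^2=N^{-1}\max\{\|\Phi_T(I)\|,\|\Phi_{T^\top}(I)\|\}$. Let $G^{(\alpha)}$ be the resolvent with column $\alpha$ omitted.

**Proposition 4.3.** *Let $L=N^\delta$ with $\delta>0$ fixed, and suppose that $N\eta\Gamma\ge L^3$. Then w.o.p., for all $\alpha$ and all $T\in\mathcal T$,*
$$
|u_\alpha^*G^{(\alpha)}u_\alpha-g|\le\Gamma/2,\qquad\|\Phi_T(\operatorname{Im}G)\|\le\Theta_T:=L\,(N\Gamma\sigma_T^2+\Gamma^{-1}).
$$

*Proof.* **Step 1. The characteristic.** For $0\le t\le m$, define
$$
H_t=\sum_{\alpha\le t}r_\alpha u_\alpha u_\alpha^*,\qquad z_t=-\frac1g+\frac{tF}N,\qquad G_t=(H_t-z_t)^{-1},
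$$
and put $\widehat G_t=(H_t-z_{t+1})^{-1}$ for $t<m$. Then $G_0=gI$, $G_m=G$ and $\widehat G_{m-1}=G^{(m)}$. With $(r,u)=(r_{t+1},u_{t+1})$,
$$
G_{t+1}-G_t=\frac FNG_t\widehat G_t-\varphi(u^*\widehat G_tu)\,\widehat G_tuu^*\widehat G_t .\tag{4.5}
$$
The number $\eta_t=\operatorname{Im}z_t$ decreases linearly from $\eta_0=\Gamma/|g|^2$ to $\eta$. It is therefore comparable to $\eta+\Gamma(1-t/m)$. Put $K_t=N\eta_t\Gamma\ge L^3$. Comparison with integrals gives
$$
\sum_{s<t}\frac\Gamma{N\eta_s}\le C\log N,\qquad\sum_{s<t}\frac\Gamma{N\eta_s}K_s^{-1/2}\le CK_t^{-1/2}.\tag{4.6}
$$

**Step 2. The bounds to be propagated.** We identify a unit vector $x$ with the map $y\mapsto x^*y$, multiplied by an identity matrix when it is paired with some $T\in\mathcal T$. Put $\Theta_x=2\Gamma$. The maps $\Phi_{P,Q}$ for the pairs $(x,x)$, $(T,x)$ and $(x,T)$ send $X$ to $x^*Xx$, $T(Xx)$ and $T(X^*x)^*$, respectively.

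Call $x$ *good at time $t$* if, for all these pairs,
$$
\|\Phi_{P,Q}(G_t-gI)\|\le LK_t^{-1/2}\sqrt{\Theta_P\Theta_Q}.\tag{4.7}
$$
Fix $D\ge6$. Call the time $t$ *regular* if the vectors that are not good at time $t$ have $\nu$-measure at most $N^{-D}$, and
$$
\|\Phi_T(G_t-gI)\|\le\Theta_T/2\qquad\text{for all }T\in\mathcal T.\tag{4.8}
$$
Both notions depend only on the first $t$ columns.

Suppose that $t$ is regular and $x$ is good. Then $\|\Phi_P(\operatorname{Im}G_t)\|\le\Theta_P$ for $P\in\{x\}\cup\mathcal T$. We have $G_tG_t^*=\operatorname{Im}G_t/\eta_t$ and $|z_{t+1}-z_t|=o(\eta_t)$, so
$$
\|\Phi_P(G_tG_t^*)\|,\ \|\Phi_P(\widehat G_t\widehat G_t^*)\|\le2\Theta_P/\eta_t .\tag{4.9}
$$
By (4.4),
$$
\|\Phi_{P,Q}(\widehat G_t-G_t)\|\le\frac{C\sqrt{\Theta_P\Theta_Q}}{N\eta_t}=\frac{C\Gamma}{K_t}\sqrt{\Theta_P\Theta_Q}.
$$
Hence (4.7) also holds for $\widehat G_t$, with an extra factor $2$. In particular, every good $u$ satisfies
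$$
|u^*\widehat G_tu-g|\le4LK_t^{-1/2}\Gamma\le\Gamma/2 .\tag{4.10}
$$
Using $K_t\ge L^3$ and $\Theta_T\Gamma\ge L$, we also get $\|T(\widehat G_tu)\|^2+\|T(\widehat G_t^*u)\|^2\le C\Theta_T\Gamma/L$ for good $u$.

**Step 3. The martingale.** Fix a unit vector $x$, and let $(P,Q)$ be one of $(x,x)$, $(T,x)$, $(x,T)$, $(T,T)$. For the last pair, omit every condition below that mentions $x$.

Let $\iota_s$ be the indicator that $s$ is regular and $x$ is good at time $s$. Let $\chi_s(u)$ be the indicator that $u$ is good at time $s$ and
$$
|x^*\widehat G_su|^2+|x^*\widehat G_s^*u|^2\le L\|\widehat G_sx\|^2/N .\tag{4.11}
$$
By Lemma 2.1(1), (4.11) holds w.o.p. for $u$ drawn from $\nu$. Put $\rho_x(s)=L/K_s$ and $\rho_T(s)=1/L$. When $\iota_s\chi_s(u)=1$, Step 2 and (4.11) give
$$
\|P(\widehat G_su)\|^2+\|P(\widehat G_s^*u)\|^2\le C\Theta_P\Gamma\rho_P(s),\tag{4.12}
$$
and the same holds for $Q$. With $(r,u)=(r_{s+1},u_{s+1})$, define
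$$
Z_s=\iota_s\chi_s(u)\,\varphi(u^*\widehat G_su)\,P(\widehat G_su)\,Q(\widehat G_s^*u)^*.
$$
Let $\mathbb E_s$ denote conditional expectation given the first $s$ columns. Fix $t$, and put $\rho=\min\{\rho_P(t),\rho_Q(t)\}$. Note that $\rho_P(s)\le\rho_P(t)\le1$ for $s<t$.

By (4.3), (4.10) and (4.12), $\|Z_s\|\le C\sqrt{\Theta_P\Theta_Q\rho}$. Next, bound the factor $Q$ by (4.12), and average the factor $P$ using Lemma 2.1(2) and (4.9). This gives
$$
\|\mathbb E_sZ_sZ_s^*\|\le C\,\Theta_Q\Gamma\rho_Q(s)\,\mathbb E|\varphi(g)|^2\,\frac{\Theta_P}{N\eta_s}.
$$
The same argument, with $P$ and $Q$ exchanged, bounds $\mathbb E_sZ_s^*Z_s$. For the two mixed pairs we always apply (4.12) to the scalar factor $x$. The matrix factor can then be averaged on either side, since $T(y)^*T(y)$ is the complex conjugate of $T^\top(y)T^\top(y)^*$ and $\Theta_{T^\top}=\Theta_T$. In every case, (4.6) yields
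$$
\sum_{s<t}\big(\|\mathbb E_sZ_sZ_s^*\|+\|\mathbb E_sZ_s^*Z_s\|\big)\le C\,\Theta_P\Theta_Q\,\rho\log N .
$$

We use the matrix Freedman inequality [13] in the following form. Suppose that a $d_1\times d_2$ matrix martingale starts at zero, has increments of norm at most $R$, and has both predictable quadratic variations of norm at most $\sigma^2$. Then its norm exceeds $y$ with probability at most $(d_1+d_2)\exp(-y^2/(2\sigma^2+2Ry/3))$. Consequently,
$$
\Big\|\sum_{s<t}(Z_s-\mathbb E_sZ_s)\Big\|\le L^{1/4}\sqrt{\Theta_P\Theta_Q\rho}\tag{4.13}
$$
outside an event of probability at most $2N\exp(-L^{1/4}/C)$. For fixed $x$, (4.13) therefore holds w.o.p. for all $t$ and all pairs at once.

**Step 4. The drift.** Suppose that $\iota_s=1$. By Lemma 2.1(2),
$$
\frac FN\Phi_{P,Q}(\widehat G_s^2)=\mathbb E_s\big[\varphi(g)P(\widehat G_su)Q(\widehat G_s^*u)^*\big].
$$
We compare $\frac FN\Phi_{P,Q}(G_s\widehat G_s)$ with $\mathbb E_sZ_s$ in three stages.

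- Replacing $G_s\widehat G_s$ by $\widehat G_s^2$ costs at most $C\sqrt{\Theta_P\Theta_Q}/(N\eta_s)^2$, by (4.4) and (4.9).
- Inserting $\chi_s(u)$ costs at most $2N^{-D}\Gamma^{-1}\eta^{-2}\le4N^{-3}$.
- Replacing $\varphi(g)$ by $\varphi(u^*\widehat G_su)$ costs at most $o(1)LK_s^{-1/2}\Gamma\sqrt{\Theta_P\Theta_Q}/(N\eta_s)$. This follows from (4.9), (4.10) and Lemma 4.2, applied to $P\circ\widehat G_s$ and $Q\circ\widehat G_s^*$.

The third bound absorbs the first two. Indeed, $1/(N\eta_s)=\Gamma/K_s$, while $K_s^{-1/2}\Gamma\sqrt{\Theta_P\Theta_Q}/(N\eta_s)\ge N^{-5/2}/C$.

Now suppose that $\iota_s\chi_s(u_{s+1})=1$ for all $s<t$, and that (4.13) holds. Summing (4.5) and using (4.6), we obtain
$$
\|\Phi_{P,Q}(G_t-gI)\|\le\big(o(1)LK_t^{-1/2}+L^{1/4}\sqrt\rho\big)\sqrt{\Theta_P\Theta_Q}.\tag{4.14}
$$
For a pair containing $x$, we have $\rho=L/K_t$, so (4.14) implies (4.7). For the pair $(T,T)$, we have $\rho=1/L$, so it implies (4.8).

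**Step 5. Conclusion.** Let $\Omega_t$ be the event that, for every $s<t$, the time $s$ is regular and $u_{s+1}$ is good at time $s$. Let $D'$ be arbitrary.

By (4.14), the probability that $\Omega_t$ holds and (4.8) fails at time $t$ is at most $N^{-D'}$. For fixed $x$, apply (4.14) at the first time at which $x$ is not good. Since (4.11) holds w.o.p. for every $u_{s+1}$, we get
$$
\mathbb P(\Omega_t\text{ holds and }x\text{ is not good at time }t)\le N^{-D'},
$$
uniformly in $x$. Integrate this over $x\sim\nu$ and use Markov's inequality. With $D'=2D$, we find
$$
\mathbb P(\Omega_t\text{ holds and }t\text{ is not regular})\le2N^{-D}.
$$
At a regular time $t$, the independent vector $u_{t+1}$ fails to be good with probability at most $N^{-D}$. Hence, with probability at least $1-3(m+1)N^{-D}$, the event $\Omega_m$ holds and the time $m$ is regular.

Regularity at time $m$ gives the bound on $\Phi_T(\operatorname{Im}G)$. Inequality (4.10) at time $m-1$ gives the bound on $u_m^*G^{(m)}u_m$, and the other columns follow by exchangeability. Since $D$ is arbitrary, the proof is complete. ∎

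## 5 Entanglement calculation

In this section we prove Theorem 2. Take $E_\pm$ from Lemma 2.3. Fix $0<\varepsilon<1/10$, with $3\varepsilon<1-\gamma$ if $\gamma<1$, and put $\eta=N^{-\gamma+\varepsilon}$. Section 4 applies uniformly to $E\in[E_-,E_+]$. Write $\omega=-1/g$, so that $\omega=1+o(1)$ and $\operatorname{Im}\omega=(1+o(1))\Gamma$.

**Lemma 5.1.** *Uniformly for $E\in[E_-,E_+]$, we have $N^{\gamma-1-o(1)}\le\Gamma\le N^{\gamma-1+\varepsilon+o(1)}$.*

*Proof.* Equation (4.2) can be written as
$$
\eta=\operatorname{Im}\omega\,\Big(1-c_n\mathbb E\frac{r^2}{|r-\omega|^2}\Big).
$$
By Lemmas 2.2(3) and 2.3, $\mathbb P(|r-\operatorname{Re}\omega|\le\operatorname{Im}\omega)\ge N^{\gamma-1-o(1)}\Gamma$. The expectation above is thus at least $N^{\gamma-1-o(1)}/\Gamma$. It is also smaller than $1/c_n$, which proves the lower bound.

The values $r\notin[1/2,2]$ contribute at most $C\vartheta(E)^2=o(1)$ to the expectation. On $[1/2,2]$, the density of $r$ is at most $N^{\gamma-1+o(1)}$, so these values contribute at most $N^{\gamma-1+o(1)}/\Gamma$. It follows that $\Gamma\le C\eta+N^{\gamma-1+o(1)}$. Since $\gamma\ge1/2$, we have $\eta\le N^{\gamma-1+\varepsilon}$. ∎

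*Proof of Theorem 2.* Take a $1/(2k)$-net of the unit sphere of $\mathbb C^n$ with at most $(5k)^{2n}$ points. Let $\mathcal X$ be the set of $k$-fold tensor products of its points. Replacing the factors one at a time shows that
$$
\mathcal O(v)\le4\max_{x\in\mathcal X}|x^*v|^2 .
$$
Let $\mathcal T$ consist of the maps $T_A$ for $A\subset[k]$ and the maps $y\mapsto x^*y$ for $x\in\mathcal X$. Then $\log|\mathcal T|\le N^{o(1)}$. We have $\sigma_{T_A}^2=n^{-\min\{|A|,k-|A|\}}$, and $\sigma_T^2=1/N$ for the maps of the second kind.

By Lemma 5.1, Proposition 4.3 applies with $L=N^{\varepsilon/4}$. Its conclusions hold w.o.p. at all points $E$ of a geometric grid of ratio $1+\eta$ in $[E_-,E_+]$ starting at $E_-$, since this grid has at most $N^2$ points.

Let $v$ be any unit eigenvector with eigenvalue $\lambda\in[E_-,E_+]$. By Lemma 2.3, this covers all the $v_j$ in the theorem with probability tending to one. Choose a grid point $E$ with $|\lambda/E-1|\le\eta$. The spectral theorem gives
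$$
vv^*\le2\eta\operatorname{Im}G .\tag{5.1}
$$

**Step 1. Lower bounds on entanglement.** Apply the positive map $\Phi_T$ to (5.1). By Proposition 4.3 and Lemma 5.1,
$$
\|T(v)\|^2\le2\eta\,\Theta_T\le N^{3\varepsilon}\big(\sigma_T^2+N^{1-2\gamma}\big).
$$
Hence $\mathcal O(v)\le8N^{1-2\gamma+3\varepsilon}$. Since $S_A(v)\ge-\log\|T_A(v)\|^2$, we also get, for all $A$,
$$
\frac{S_A(v)}{\log N}\ge\min\Big\{2\gamma-1,\frac{|A|}k,1-\frac{|A|}k\Big\}-3\varepsilon-o(1).
$$
If $\gamma=1$, the matching bounds hold for every unit vector. From now on, assume $\gamma<1$.

**Step 2. Upper bounds on entanglement.** Let $\zeta_\alpha=u_\alpha^*G^{(\alpha)}u_\alpha$. Then $u_\alpha^*Gu_\alpha=\zeta_\alpha/(1+r_\alpha\zeta_\alpha)$. By (5.1), Proposition 4.3 and (4.3),
$$
|u_\alpha^*v|^2\le\frac{2\eta\operatorname{Im}\zeta_\alpha}{|1+r_\alpha\zeta_\alpha|^2}\le\frac{C\eta\Gamma}{|r_\alpha-\omega|^2}.\tag{5.2}
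$$
Put $\Delta=N^{\gamma-1+3\varepsilon}$, and divide the columns into three classes:
$$
\mathcal I_1=\{\alpha:|r_\alpha-\operatorname{Re}\omega|\le\Delta\},\qquad\mathcal I_2=\{\alpha:r_\alpha\le\log^{-4}N\},\qquad\mathcal I_3=[m]\setminus(\mathcal I_1\cup\mathcal I_2).
$$
Write $H=H^{[1]}+H^{[2]}+H^{[3]}$ accordingly. By Lemma 2.1(3), $\|H^{[2]}\|\le\log^{-2}N$.

By Lemmas 2.2(2) and 2.3 and the Chernoff bound, the following holds w.o.p. for all grid points and all integers $i\ge0$: at most $N^{\gamma+o(1)}2^i\Delta$ columns outside $\mathcal I_2$ satisfy $|r_\alpha-\operatorname{Re}\omega|\le2^i\Delta$. For $2^i\Delta\le1/4$, this uses the density bound and $N^\gamma\Delta\ge N^{3\varepsilon}$. For larger $i$, it uses $m\pi(E\log^{-4}N)=N^{\gamma+o(1)}$.

In particular, $|\mathcal I_1|\le R:=N^{2\gamma-1+4\varepsilon}$. Summing (5.2) dyadically gives
$$
\sum_{\alpha\in\mathcal I_3}|u_\alpha^*v|^2\le\eta\,\Gamma\,N^{\gamma+o(1)}/\Delta\le N^{-\varepsilon+o(1)}.
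$$
W.o.p., $\max_\alpha r_\alpha\le N^{\varepsilon/4}$. Using Lemma 2.1(3) again,
$$
\|H^{[3]}v\|\le(\log N)\,\max_\alpha r_\alpha\,\Big(\sum_{\alpha\in\mathcal I_3}|u_\alpha^*v|^2\Big)^{1/2}=o(1).
$$
Since $Hv=(1+O(\eta))v$, we conclude that $\|v-H^{[1]}v\|=o(1)$. Thus $v$ is within $o(1)$ of the span of at most $R$ columns. Lemma 2.4 gives $S_A(v)\le(2\gamma-1+4\varepsilon+o(1))\log N$ for all $A$. Moreover,
$$
1-o(1)=v^*H^{[1]}v\le2R\,\mathcal O(v).
$$
We combine these bounds with Step 1 and with $S_A(v)\le\min\{|A|,k-|A|\}\log n$. As $\varepsilon$ can be taken arbitrarily small, the theorem follows. ∎

## 6 Applications to the spectrum

### 6.1 The case $k/n\to\infty$

We return to the moments computed in [18].

**Corollary 6.1.** *Suppose that $k/n\to\infty$, and fix $p\ge1$. Given $\widetilde M$, choose an index $\mathbf j$ that equals $j$ with probability $\lambda_j^p/\operatorname{Tr}\widetilde M^p$. Then, in probability,*
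$$
\frac{\log\mathcal O(v_{\mathbf j})}{\log N}\to-1,\qquad\max_{A\subset[k]}\Big|\frac{S_A(v_{\mathbf j})}{\log N}-\min\Big\{\frac{|A|}k,1-\frac{|A|}k\Big\}\Big|\to0 .
$$

*Proof.* All the bounds below hold with probability tending to one. By Lemma 2.1(1) and Chebyshev's inequality, $\operatorname{Tr}\widetilde M/N\to c$. Jensen's inequality then gives $\operatorname{Tr}\widetilde M^p\ge(c/2)^pN$.

By Lemma 2.1, there is $\varepsilon_n\to0$ with $N^{\varepsilon_n}\to\infty$ and $\lambda_1\le N^{\varepsilon_n}$. The indices $j\le N^{1-2p\varepsilon_n}$ therefore contribute $o(N)$ to the trace.

Since $\|\Sigma\|_2\to0$, Lemma 2.2(2) gives $\pi(E)\le\pi(1/\delta)+o(1)\le\delta+o(1)$ for fixed $E,\delta>0$. So $w\to0$ in probability. Hence there are integers $q_n=o(N)$, which we may take to be $N^{1-o(1)}$, such that at most $q_n$ columns have $w_\alpha>1$ and the other sizes sum to at most $q_n$.

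Weyl's inequality gives $\sum_{j>q_n}\lambda_j\le q_n$, so $\lambda_j\le1$ for $j>2q_n$. The indices $j>2q_n$ therefore also contribute $o(N)$. Theorem 2 with $\gamma=1$ applies to all the remaining indices at once. ∎

For $p=1$, the state $\widetilde M/\operatorname{Tr}\widetilde M$ is by construction a mixture of product states. Its spectral decomposition nevertheless consists, up to vanishing weight, of states that are maximally entangled to leading order.

### 6.2 The Gaussian case

Let $\xi$ be a standard complex Gaussian variable. Then $\mathbb Ew^t=\big(n^{-t}\,\Gamma(n+t)/\Gamma(n)\big)^k$, where $\Gamma(\cdot)$ is now Euler's function. For $t=\theta\sqrt{n\log n}$ with fixed $\theta\in\mathbb R$, Stirling's formula gives $\mathbb Ew^t=N^{\theta^2/2+o(1)}$. By the Gärtner–Ellis theorem [7],
$$
\pi\big(e^{xk\sqrt{(\log n)/n}}\big)=N^{-x^2/2+o(1)},\qquad x>0.
$$
For $j$ admissible with exponent $\gamma<1$, Lemma 2.3 then yields, in probability,
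$$
\log\lambda_j=(1+o(1))\,k\sqrt{2(1-\gamma)(\log n)/n}.
$$
So entanglement appears at the eigenvalue $\lambda_1^{1/\sqrt2+o(1)}$, and becomes maximal to leading order at $\lambda_1^{1/2+o(1)}$.

**Remark 6.2.** If instead $k=o(\sqrt{n/\log n})$, the same formula with $t=\pm C\log N$ shows that $\max_\alpha|w_\alpha-1|\to0$ in probability. There are then no exceptionally long columns. This explains the power $\sqrt n$ in Assumption 2.

### 6.3 The case of large fixed $n$

Since $k$ may grow arbitrarily fast, the theorems also describe systems with a fixed, large local dimension.

**Corollary 6.3.** *Fix $\xi$ as in Assumption 1, and fix $c,\varepsilon>0$. There is $n_0$ such that the following holds for all $n\ge n_0$, all $k\ge n$, $m=\lfloor cn^k\rfloor$ and all $1\le j\le N^{1-\varepsilon}$. With probability at least $1-\varepsilon$,*
$$
\max_{A\subset[k]}\left|\frac{S_A(v_j)}{\log N}-\min\Big\{\Big(\frac{2\log j}{\log N}-1\Big)_+,\frac{|A|}k,1-\frac{|A|}k\Big\}\right|\le\varepsilon .
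$$

*Proof.* Otherwise there is a sequence of counterexamples with $n\to\infty$. Along a subsequence, $\log j/\log N$ converges to some $\gamma\le1-\varepsilon$. This contradicts Theorem 1 or Theorem 2. ∎
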